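\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\loo}{R^{\mathrm{loo}}}

\title{PACMAN bounds from the capacity to memorize random labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PACMAN bounds control the error probability of a classifier by its training
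cross-entropy plus the information it retains about the sample. Training on random
labels measures part of that information, and so only bounds it from below. We ask
whether the measured amount can nevertheless replace the information in the upper
bound. It can, for every class of soft classifiers, if the learner may predict
outside the class. For two labels, define the capacity as the largest expected number
of bits by which the class beats chance on fair-coin labels of a subset of the $n$
inputs. We construct a learner whose leave-one-out error is at most half the best
training cross-entropy, in bits, plus the capacity divided by $n$. Both constants are
optimal, and no monotone complexity measure improves on the capacity by more than a
factor of two. We extend the bound to any finite label set, give a point-wise PAC
version, and prove that the accuracy promised by the best cross-entropy is learnable
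exactly when the capacity is sublinear. The main tool is a randomized shifting
argument that finds pure noise inside an arbitrary random labelling.

\medskip\noindent
\emph{Keywords:} Generalization, Log-loss, Accuracy, Memorization, Leave-one-out bounds.
\end{abstract}

\section{Introduction}

Classifiers are trained with the cross-entropy and judged by their accuracy. Vera, Rey
Vega and Piantanida \cite{vrp} study this mismatch through the gap
$-\log(1-R_p(\h))-\CE_S(\h)$, where $R_p$ is the error probability and $\CE_S$ the
training cross-entropy. They call their analysis PACMAN. Among other results, they
bound the expected gap by $I(S;\h)/n$, the information per example that the classifier
retains about the training set.

This gap has a second reading. If the labels are uniformly random, every classifier
has accuracy $1/|\cY|$ and the gap equals $\log|\cY|-\CE_S(\h)$. Multiplied by $n$,
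this is the number of nats of noise that the model has memorized. Fitting random
labels is a standard experiment \cite{zhang}, and the code length saved on random data
is used to measure the capacity of language models \cite{morris}. By the PACMAN bound,
such a measurement is a \emph{lower} bound on the information, and it concerns a
distribution on which there is nothing to learn. We ask whether it can also give
guarantees:
\begin{quote}
\emph{If a class can memorize only $K$ nats of random labels, does a PACMAN bound with
remainder of order $K/n$ hold for every data distribution?}
\end{quote}
For the cross-entropy minimizer, and for any learner that outputs a member of the
class, the answer is no, even when $K=0$. For a suitable improper learner the answer
is yes, with no assumption on the class.

\subsection{Our Contributions}

\begin{itemize}
\item We prove a PACMAN bound in expectation with remainder $2K/n$, for any class and
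any finite label set (Theorem~\ref{thm:main} and Corollary~\ref{cor:pacman}). It comes
from a leave-one-out inequality that converts cross-entropy into error at the optimal
rate. A point-wise PAC version is given in Theorem~\ref{thm:pac}.
\item For two labels we prove a converse for each class and each input sequence. Up to
a factor of two, $K$ is the smallest monotone complexity measure for which the
leave-one-out inequality can hold (Theorem~\ref{thm:converse}). It is never larger
than the Rademacher average or the minimax coding regret. It can be polynomially
smaller than both, and can vanish while both are linear in $n$
(Examples~\ref{ex:mono} and~\ref{ex:zero}).
\item We characterize the classes for which the accuracy $e^{-\CE}$ promised by the
best cross-entropy is learnable. They are the classes that memorize $o(n)$ nats of
independent noise (Theorems~\ref{thm:indep} and~\ref{thm:char}). For two labels this
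is strictly weaker than finite fat-shattering dimension.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and reviews the closest bounds.
Section~\ref{sec:capacity} defines the capacity. Section~\ref{sec:main} contains the
results and three examples, and Section~\ref{sec:conclusion} discusses their limits.
The longer proofs are in the appendix.

\subsection{Notation and conventions}

Logarithms are natural and $-\log0=+\infty$. We write $H$, $I$ and $\KL$ for entropy,
mutual information and Kullback--Leibler divergence, and $[n]=\{1,\dots,n\}$. For a
vector $Y$, the symbols $Y_A$, $Y_{>i}$ and $Y_{-i}$ denote its coordinates in $A$,
those after $i$, and those other than $i$. The $\sigma_i$ are independent uniform
signs. As usual, all functions of the sample are assumed measurable.

\section{Setting and Basics}\label{sec:setting}

\subsection{General Framework}

The input space $\cX$ is arbitrary and $\cY=\{1,\dots,k\}$ with $k\ge2$. A soft
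classifier $\h$ maps each input to a probability vector $\h(x)$ on $\cY$. Zero entries
are allowed, so hard classifiers are included. For a distribution $p$ and a sample
$S=((x_i,y_i))_{i\le n}$ with inputs $\x=(x_1,\dots,x_n)$, put
\[
R_p(\h)=1-\E_p[\h(x)_y],\qquad \CE_p(\h)=\E_p[-\log\h(x)_y],\qquad
\CE_S(\h)=\frac1n\sum_{i=1}^n-\log\h(x_i)_{y_i}.
\]
We fix a nonempty class $\cH$ and write $\CE_p(\cH)$ and $\CE_S(\cH)$ for the infima
over it. When $k=2$ we also use $f_\h(x)=\h(x)_1-\h(x)_2$ and the Rademacher average
$\mathrm{Rad}(\x)=\E\sup_{\h\in\cH}\sum_{i\le n}\sigma_if_\h(x_i)$.

A learner $\Alg$ maps samples to soft classifiers. It is \emph{proper} if its output
lies in $\cH$, and \emph{symmetric} if it ignores the order of the sample. With
$S^{-i}$ the sample without its $i$-th example, the leave-one-out error is
\[
\loo_S=\frac1n\sum_{i=1}^n\Big(1-\Alg(S^{-i})(x_i)_{y_i}\Big).
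\]
If $S$ is drawn i.i.d.\ from $p$, then $\E\loo_S=\E R_p(\Alg(S^{-n}))$.

\subsection{Converting cross-entropy into error}

For an integer $j\ge1$, let $\phi_j$ be the affine function that agrees with
$u\mapsto-\log(1-u)$ at $u=1-\frac1j$ and $u=1-\frac1{j+1}$:
\[
\phi_j(u)=\log j+j(j+1)\log\Big(1+\frac1j\Big)\Big(u-1+\frac1j\Big).
\]
In particular $\phi_1(u)=(2\log2)\,u$. By convexity, $\phi_j(u)\ge-\log(1-u)$ between
the two points, and the reverse inequality holds elsewhere on $[0,1)$. Hence
$\phi_j(1-1/t)\le\log t$ for all integers $t\ge1$, and $\phi_j(0)\le0$.

The following fact underlies the sharp bounds on error by entropy due to Hellman and
Raviv \cite{hr} and to Feder and Merhav \cite{fm}. Its proof is recalled in
Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:lists}
Every probability vector $q$ on $\cY$ is a mixture of uniform laws on sets $T$ with
$1\le|T|\le4j$, in such a way that $\E\log|T|\ge\phi_j(1-\max q)$. In particular
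$H(q)\ge\phi_j(1-\max q)$.
\end{lemma}

\subsection{Some known bounds}

\begin{theorem}[{\cite[Sec.~4.2]{vrp}}]\label{thm:vrp}
For any learner, with output $\h$ on an i.i.d.\ sample $S$,
\[
\E\big[-\log(1-R_p(\h))-\CE_S(\h)\big]\le I(S;\h)/n .
\]
\end{theorem}

This allows an unbounded loss, but the information is often infinite for continuous
classes. For hard binary classifiers, leave-one-out methods avoid that difficulty.

\begin{theorem}\label{thm:known}
Let $k=2$, let $\cH$ consist of hard classifiers and have VC dimension $d\ge1$, and
let $R_S$ be its smallest training error. Each of the following is attained by some
learner:
\begin{enumerate}
\item $\loo_S\le d/n$ whenever $R_S=0$ \emph{(Haussler, Littlestone and Warmuth
\cite{hlw})};
\item $\loo_S\le R_S+\mathrm{Rad}(\x)/(2n)$ \emph{(Dughmi, Kalayci and York
\cite{dky})};
\item $\loo_S\le R_S+120\sqrt{dR_S/n}+7202\,d/n$ \emph{(Mathiasen, Qian and
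Zhivotovskiy \cite{mqz})}.
\end{enumerate}
\end{theorem}

These are the results closest to ours. Item 2 is proved by showing that uniform labels
are the worst case, and item 3 uses Rademacher averages over subsets of the sample.
Both rely on the benchmark being a Hamming distance to the class. The best
cross-entropy has no such structure: changing one label can move it from zero to
infinity.

For soft classifiers, a standard argument combines Lemma~\ref{lem:lists} with
universal coding. Its remainder is the minimax coding regret of Shtarkov
\cite{shtarkov} divided by $n$ (see Remark~\ref{rem:coding}). In online learning with
norm-bounded linear models, the slack between the log-loss and the error has been used
to obtain bounded regret \cite{gaptron,sakaue}.

\section{Memorization Analysis}\label{sec:capacity}

\subsection{Definitions}

Fix the inputs $\x$. For $A\subseteq[n]$ and a labelling $y$, let
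\[
L_A(y)=\inf_{\h\in\cH}\sum_{i\in A}-\log\h(x_i)_{y_i},\qquad L=L_{[n]} .
\]
Thus $L(y)=n\,\CE_S(\cH)$.

\begin{definition}
A random labelling $Y_A$ is a \emph{noise} if, in some ordering of $A$, no value of a
label has conditional probability above $1/2$ given the preceding labels. Its
\emph{gain} is $H(Y_A)-\E L_A(Y)$. The \emph{capacity} $K(\x)$ is the supremum of the
gain over all $A\subseteq[n]$ and all noises on $A$. The \emph{independent capacity}
$K_r(\x)$ is the supremum restricted to uniform laws on products $\prod_{i\in A}T_i$
with $2\le|T_i|\le r$.
\end{definition}

The empty set has gain zero, so $0\le K_r\le K$. Both quantities are \emph{monotone}:
they do not increase when inputs are deleted. For two labels the only noise is a
sequence of fair coins, and
\begin{equation}\label{eq:binary}
K(\x)=\max_{A\subseteq[n]}\big(|A|\log2-\E L_A(Y)\big)
=\max_{A\subseteq[n]}\E\sup_{\h\in\cH}\sum_{i\in A}\log\big(1+\sigma_if_\h(x_i)\big).
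\end{equation}
Here the gain is $|A|$ times the expected PACMAN gap of the cross-entropy minimizer on
random labels, conditionally on the inputs.

\subsection{Relation between the capacity and standard complexity measures}

Let $Z(\x)=\sum_{y\in\cY^n}e^{-L(y)}$, so that $\log Z(\x)$ is the minimax coding
regret.

\begin{lemma}\label{lem:compare}
We have $K(\x)\le\log Z(\x)\le\log|\cH|$. If $k=2$, then $K(\x)\le\mathrm{Rad}(\x)$.
If $k=2$ and the classifiers are hard, then $K(\x)/\log2$ is the size of the largest
shattered subset of $\x$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. The last expression in \eqref{eq:binary}
resembles an offset Rademacher average \cite{lrs}. It equals $-\infty$ as soon as one
labelling of $A$ receives probability zero from every classifier. So a small capacity
does not imply uniform convergence, and symmetrization arguments are not available.

\section{Capacity Bounds: Main Results}\label{sec:main}

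\subsection{Noise inside an arbitrary labelling}

For a random vector $Y\in\cY^n$, let $b_i$ be the smallest error probability in
guessing $Y_i$ from $Y_{-i}$, and let $\bar b(Y)=\frac1n\sum_ib_i$. We first reduce
learning to a bound on $\bar b$. This is the duality behind one-inclusion learners
\cite{hlw,long}, and it is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:minimax}
Let $\psi$ be increasing and affine, and let $C$ be a real function of the inputs.
Suppose that $n\psi(\bar b(Y))\le\E L(Y)+C(\x)$ for all $n$, all $\x\in\cX^n$ and all
$Y$. Then a symmetric learner satisfies $\psi(\loo_S)\le\CE_S(\cH)+C(\x)/n$ on every
sample.
\end{lemma}

The next lemma is the main step. It selects a random set of coordinates on which $Y$
is exactly a noise, and it uses no coordinate more than half of the time, whatever the
value of $Y$. It is a randomized form of the shifting argument of Haussler
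\cite{haussler}. Keeping the coupling with $Y$ is what allows us to handle an
unbounded loss.

\begin{lemma}\label{lem:select}
For every random vector $Y\in\cY^n$ there is a jointly distributed random set
$A\subseteq[n]$ with the following properties. Let $q_i$ be the conditional law of
$Y_i$ given $(A,Y_{>i})$, and let $d_i=1-\max q_i$. For every $i$:
\begin{enumerate}
\item[(a)] $\PP(i\in A\mid Y)\le1/2$;
\item[(b)] $d_i\ge1/2$ whenever $i\in A$;
\item[(c)] $\E[d_i\mathbf 1\{i\in A\}]\ge b_i/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We generate the indicators $\xi_i=\mathbf 1\{i\in A\}$ in the order $i=1,\dots,n$. Let
$W_i=(\xi_{<i},Y_{>i})$, let $p_i$ be the conditional law of $Y_i$ given $W_i$, and let
$u_i=1-\max p_i$. Using fresh randomness, set $\xi_i=1$ with probability
\[
\tfrac12\min\{1,\;u_i/p_i(Y_i)\}.
\]
This gives (a).

We have $\PP(\xi_i=1,Y_i=y\mid W_i)=\frac12\min\{p_i(y),u_i\}$. If $u_i\ge1/2$, this
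is $p_i(y)/2$ for all $y$. If $u_i<1/2$, the most likely label has mass $u_i/2$, and
the others together also have mass $u_i/2$. In both cases
\begin{equation}\label{eq:step}
\PP(\xi_i=1\mid W_i)=\min\{u_i,\tfrac12\},\qquad
1-\max_y\PP(Y_i=y\mid W_i,\xi_i=1)=\max\{u_i,\tfrac12\}.
\end{equation}
The later indicators are functions of $(W_i,\xi_i)$ and fresh randomness. Hence $q_i$
is also the law of $Y_i$ given $(W_i,\xi_i)$, and $d_i=\max\{u_i,\frac12\}$ on
$\{i\in A\}$. This gives (b). Multiplying the two quantities in \eqref{eq:step} gives
$\E[d_i\xi_i]=\E[u_i]/2$.

It remains to prove $\E u_i\ge b_i$, that is, that $Y_i$ is no easier to guess from
$W_i$ than from $Y_{-i}$. We pass from $Y_{-i}$ to $W_i$ by replacing $Y_l$ with
$\xi_l$ for $l=1,\dots,i-1$ in turn, and show that no replacement helps the guesser.
For $m\in[0,\infty)^\cY$ with sum $|m|$, put
\[
\alpha(m)=\min\{|m|/2,\;|m|-\max m\},\qquad\beta(m)=\max\{|m|/2,\;\max m\}.
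\]
Then $\alpha(m)+\beta(m)=|m|$. Both functions are nondecreasing in each coordinate,
because $|m|-\max m=\min_y\sum_{y'\ne y}m(y')$.

Let $V=(\xi_{<l},(Y_t)_{t>l,\,t\ne i})$, so that $W_l=(V,Y_i)$. Fix a value $v$ and put
\[
m_z(y)=\PP(V=v,\,Y_i=z,\,Y_l=y),\qquad m^*(y)=\max_zm_z(y).
\]
By \eqref{eq:step}, the events $\{V=v,Y_i=z,\xi_l=1\}$ and $\{V=v,Y_i=z,\xi_l=0\}$
have probabilities $\alpha(m_z)$ and $\beta(m_z)$. Monotonicity gives
\[
\max_z\alpha(m_z)+\max_z\beta(m_z)\le\alpha(m^*)+\beta(m^*)=\sum_y\max_zm_z(y).
\]
Summed over $v$, the left side is the best probability of guessing $Y_i$ from
$(V,\xi_l)$, and the right side is the best probability of guessing it from $(V,Y_l)$.
This proves (c).
\end{proof}

\subsection{Classes that memorize little}

\begin{theorem}\label{thm:main}
For every class $\cH$ and every $j\ge1$ there is a symmetric learner $\Alg_j$ such
that, on every sample,
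\begin{equation}\label{eq:main}
\phi_j(\loo_S)\le\CE_S(\cH)+\frac{2K(\x)}n .
\end{equation}
For $j=1$ this reads
$\displaystyle\loo_S\le\frac{\CE_S(\cH)}{2\log2}+\frac{K(\x)}{n\log2}$.
\end{theorem}

\begin{proof}
Let $Y$ satisfy $\E L(Y)<\infty$, and take $A$ from Lemma~\ref{lem:select}. The losses
are nonnegative, so (a) gives
$\E[L_A(Y)\mid Y=y]\le\frac12\sum_i-\log\h(x_i)_{y_i}$ for every $\h\in\cH$. Taking
the infimum over $\h$ and averaging over $y$,
\begin{equation}\label{eq:cost}
\E L_A(Y)\le\tfrac12\E L(Y).
\end{equation}
The chain rule, the fact that conditioning reduces entropy, and Lemma~\ref{lem:lists}
give
\begin{equation}\label{eq:entropy}
H(Y_A\mid A)\ge\E\sum_{i\in A}H(q_i)\ge\E\sum_{i\in A}\phi_j(d_i)
\ge\frac n2\,\phi_j(\bar b(Y)).
\end{equation}
For the last step, write $\phi_j(u)=su-c$ with $s>0$ and $c\ge0$. Then use
$\E\sum_{i\in A}d_i\ge n\bar b/2$ from (c), and $\E|A|\le n/2$ from (a).

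By (b), conditionally on $A$ the labelling $Y_A$ is a noise, read in decreasing order
of the index. Its gain is therefore at most $K(\x)$. Averaging over $A$,
\[
K(\x)\ge H(Y_A\mid A)-\E L_A(Y)\ge\tfrac12\big(n\phi_j(\bar b(Y))-\E L(Y)\big).
\]
Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{corollary}\label{cor:pacman}
Let $S$ be i.i.d.\ from any $p$, let $\hat\h=\Alg_j(S^{-n})$, and put
$B=\E[\CE_S(\cH)+2K(\x)/n]$. Then $\phi_j(\E R_p(\hat\h))\le B$. If
$\log j\le B\le\log(j+1)$, then
\[
-\log\big(1-\E R_p(\hat\h)\big)\le\E\,\CE_S(\cH)+\frac{2\,\E K(\x)}n .
\]
\end{corollary}

\begin{proof}
Take expectations in \eqref{eq:main}. In the stated range $B\le\phi_j(1-e^{-B})$, so
$\E R_p(\hat\h)\le1-e^{-B}$.
\end{proof}

This is the bound that Theorem~\ref{thm:vrp} gives for the mean risk of the
cross-entropy minimizer, with twice the capacity in place of the information. The
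single learner $\Alg_1$ covers every case in which the bound certifies accuracy at
least $1/2$. For hard binary classes, Lemma~\ref{lem:compare} turns
Theorem~\ref{thm:main} into item 1 of Theorem~\ref{thm:known}, with the same constant.

\begin{remark}\label{rem:coding}
The coding argument uses $\sum_iH(Y_i\mid Y_{-i})\le H(Y)\le\E L(Y)+\log Z(\x)$ in
place of Lemma~\ref{lem:select}. It gives \eqref{eq:main} with $\log Z$ instead of
$2K$. Our remainder is at most twice as large, and the examples below show that it can
be far smaller. For two labels, the next result makes the same comparison with every
monotone complexity measure.
\end{remark}

\begin{theorem}\label{thm:converse}
Let $k=2$, let $\cH$ be any class, and let $C(\x)\ge0$ be monotone. If some learner
satisfies $\phi_1(\loo_S)\le\CE_S(\cH)+C(\x)/n$ on every sample, then $C(\x)\ge K(\x)$
for all $\x$. Moreover, in Theorem~\ref{thm:main} with $j=1$, the slope $2\log2$ cannot
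be increased and the factor $2$ in front of $K$ cannot be decreased.
\end{theorem}

\begin{proof}
Label the subsample $\x_A$ with fair coins. Every learner has expected leave-one-out
error $1/2$ on it. Hence $|A|\log2-\E L_A(Y)\le C(\x_A)\le C(\x)$, which is the first
claim.

If $\cH$ contains only the uniform classifier, then $K=0$ and $\CE_S(\cH)=\log2$,
while $\loo_S\ge1/2$ for some labelling. So the slope is optimal.

Finally, on $n$ distinct inputs, take the hard class formed by one labelling and its
$n$ neighbours at Hamming distance one. Here $K=\log2$. The errors made at position
$i$ on the central labelling and on its $i$-th neighbour sum to one. So one of the
$n+1$ labellings has $n\loo_S\ge\frac n{n+1}$. It satisfies $\CE_S(\cH)=0$ and
$n\phi_1(\loo_S)\ge\frac n{n+1}\,2K$.
\end{proof}

\subsection{A point-wise bound}

The suffix averaging of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{acsz}
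turns Theorem~\ref{thm:main} into a high-probability bound. Its right side depends
only on the class and the training set.

\begin{theorem}\label{thm:pac}
For every $\cH$ and $\gamma\in(0,1)$ there is a learner whose output $\hat\h$
satisfies the following. For every $p$ and $\delta\in(0,1]$, with probability at least
$1-\delta$,
\[
R_p(\hat\h)\le\frac{\CE_S(\cH)+2K(\x)/n}{(1-\gamma)^2\,2\log2}
+\frac{2\log(1/\delta)}{\gamma^2n}.
\]
In particular, $\gamma=0.15$ gives
\[
\PP\Big(R_p(\hat\h)\le\CE_S(\cH)+\frac{2K(\x)+89\log(1/\delta)}n\Big)\ge1-\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:pac}. Example~\ref{ex:zero} shows that some loss in
the leading constant is unavoidable in a point-wise bound of order $1/n$.

\subsection{Independent noise and learnability}

With more than two labels, a noise may choose the candidates for one label after
seeing the earlier ones. Independent labels suffice, at a cost logarithmic in $k$.

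\begin{theorem}\label{thm:indep}
For every $\cH$, $j\ge1$ and $\eta\in(0,1)$ there is a symmetric learner such that, on
every sample,
\[
\phi_j\big((1-\eta)\loo_S\big)\le\CE_S(\cH)
+\frac{16j\log k}{\eta^2}\cdot\frac{K_{4j}(\x)}n .
\]
In particular, $j=1$ and $\eta=1/4$ give $\loo_S\le\CE_S(\cH)+256\,K_4(\x)\log(k)/n$.
\end{theorem}

The proof is in Appendix~\ref{app:indep}.

\begin{remark}
The factor $\log k$ cannot be replaced by a constant. For every $n$, Brukhim et al.\
\cite{brukhim} construct a finite hard class on $n$ points with Natarajan dimension
one, in which every labelling has, for each $i$, a neighbour differing only at $i$.
Such a class has $K_4\le\log4$. Yet every learner has $\loo_S\ge1/2$ on some labelling
with $\CE_S(\cH)=0$.
\end{remark}

By Jensen's inequality, every classifier has accuracy at least $e^{-\CE_p(\h)}$. Call
$\cH$ \emph{PACMAN learnable} if some learner reaches the best such accuracy uniformly,
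that is,
\[
\limsup_{n\to\infty}\;\sup_p\Big(\E R_p(\hat\h)-\big(1-e^{-\CE_p(\cH)}\big)\Big)\le0 .
\]
For $k=2$, say that a set of inputs is \emph{$(u,v)$-shattered} if for each labelling
of it some $\h\in\cH$ has $\h(x)_1\ge u$ at all points labelled $1$ and $\h(x)_2\ge v$
at all points labelled $2$.

\begin{theorem}\label{thm:char}
Let $\kappa(n)=\sup_{\x\in\cX^n}K_k(\x)$. A class is PACMAN learnable if and only if
$\kappa(n)/n\to0$. For $k=2$, this holds if and only if, for every $u,v\in(0,1]$ with
$uv>1/4$, the $(u,v)$-shattered sets have bounded size.
\end{theorem}

The proof is in Appendix~\ref{app:char}. Finite fat-shattering dimension at all scales
requires bounded shattered sets on the larger region $u+v>1$. We close with three
examples, all with two labels.

\begin{example}[Logistic models]
Let $\h_\theta(x)_1=(1+e^{-2\langle\theta,x\rangle})^{-1}$, with
$\theta\in\Theta\subseteq\mathbb R^\nu$ and $|\langle\theta,x\rangle|\le D$. Put
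$w_i=\langle\theta,x_i\rangle$. The summand in \eqref{eq:binary} is
$\sigma_iw_i-\log\cosh w_i\le\sigma_iw_i-c_Dw_i^2$, where $c_D=D^{-2}\log\cosh D$.
Maximizing over a subspace of dimension at most $\nu$ and taking expectations gives
$K\le\nu/(4c_D)$. As $D\to0$ this tends to $\nu/2$, the asymptotic value found for
regular models in \cite[Sec.~4.3]{vrp}. Without the bound $D$, we still have
$K\le\log Z\le\nu\log(en/\nu)$ for $n\ge\nu$, by \cite[Lemma~2.2]{cpz}.
\end{example}

\begin{example}[Monotone classifiers]\label{ex:mono}
Let $\cX=\mathbb R$ and let $\cH$ contain all $\h$ with $f_\h$ nondecreasing. On
$[-1,1]$ we have $\log(1+w)\le w-(1-\log2)w^2$. So the gain on $m$ points is at most
$\E\|\Pi\sigma\|^2/(4-4\log2)$, where $\Pi$ is the projection onto the cone of
nondecreasing vectors. For i.i.d.\ noise of mean zero and variance one,
$\E\|\Pi\sigma\|^2=\sum_{i\le m}1/i$ \cite{sgp}. Hence, for every distribution,
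\[
\E R_p(\hat\h)\le\frac{\E\,\CE_S(\cH)}{2\log2}+\frac{1.2\,(1+\log n)}n .
\]
In comparison, $\mathrm{Rad}(\x)/n$ is at least of order $n^{-1/2}$. On distinct
inputs, $\log Z(\x)/n$ is at least of order $n^{-2/3}$. To see this, form $n^{1/3}$
consecutive blocks and allow in each two probabilities at distance of order
$n^{-1/3}$.
\end{example}

\begin{example}[Zero capacity without uniform convergence]\label{ex:zero}
Let $\cX$ be a disjoint union of blocks $\cX_N$ of size $N^2$. For each $N$ and each
$N$-element set $U\subseteq\cX_N$, let $\h_U(x)_1$ equal $1$ on $U$ and $3/4$
elsewhere. The label $2$ always costs at least $\log4$, so $K=0$. On $n$ distinct
points of a large block, however, $\mathrm{Rad}=n/4$ and $\log Z=n\log(5/4)$. The
fat-shattering dimension at scale $1/8$ is infinite.

Every proper learner fails on this class. Choose $U\subseteq\cX_N$ at random, and let
$p$ be uniform on $U$ with label $1$. Then $\CE_S(\cH)=\CE_p(\cH)=0$. The test input
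appears in the sample with probability at most $n/N$, and otherwise it is uniform on
the unseen part of the block. So every proper learner has expected risk at least
$\frac14\big(1-\frac nN-\frac N{N^2-n}\big)$, which tends to $1/4$ as $N\to\infty$.

Next, let the input be uniform on a very large block and let the label be a fair coin.
Every classifier has $\phi_1(R_p)=-\log(1-R_p)=\log2$. When the inputs are distinct,
$\CE_S(\cH)$ is $\log4$ times the fraction of labels equal to $2$. With constant
probability it falls below $\log2$ by an amount of order $n^{-1/2}$. So
Corollary~\ref{cor:pacman} has no point-wise analogue with the same leading term and
remainder $O((K+\log(1/\delta))/n)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The PACMAN gap of a class on pure noise controls what can be learned from its
cross-entropy on every distribution. For two labels it determines the optimal monotone
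leave-one-out remainder up to a factor of two. For any finite label set it decides
whether the accuracy promised by the cross-entropy is learnable.

The results have three limits. The learner solves a linear program of exponential
size. The capacity involves a maximum over subsets and exact minimization, so a single
random-label experiment only estimates it from below. Finally, for $k>2$ we do not
know whether Theorem~\ref{thm:indep} holds with $\eta=0$ and a finite constant
depending on $k$ and $j$.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:lists}, \ref{lem:compare} and
\ref{lem:minimax}}\label{app:aux}

\paragraph{Lemma~\ref{lem:lists}.}
Sort the entries as $q_{(1)}\ge\dots\ge q_{(k)}$ and put $q_{(k+1)}=0$. Give the
uniform law on the $t$ most likely labels the weight $w_t=t(q_{(t)}-q_{(t+1)})$. The
resulting mixture is $q$, and $\sum_tw_t/t=\max q$. For $t>4j$, write this uniform law
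as the average of the uniform laws on the $4j$-element subsets of its support. Since
$\phi_j(1)=\log\big(j(1+1/j)^{j+1}\big)\le\log(4j)$, we have
$\log\min\{t,4j\}\ge\phi_j(1-1/t)$ for all $t$. Averaging with the weights $w_t$ proves
the first claim. The second follows from the concavity of entropy. \qed

\paragraph{Lemma~\ref{lem:compare}.}
By Jensen's inequality, a gain on $A$ is at most $\log\sum_{y_A}e^{-L_A(y)}$. Summing
the probabilities assigned by a fixed classifier over the labels outside $A$ gives
$e^{-L_A(y)}\le\sum_{y_{[n]\setminus A}}e^{-L(y)}$. Hence $K\le\log Z$. Bounding a
supremum by a sum gives $Z\le|\cH|$. For $k=2$, apply $\log(1+w)\le w$ in
\eqref{eq:binary}, and note that Rademacher averages increase with $A$. For a hard
class, $L_A$ takes only the values $0$ and $\infty$. The gain is then $|A|\log2$ if
$\x_A$ is shattered, and $-\infty$ otherwise. \qed

\paragraph{Lemma~\ref{lem:minimax}.}
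Fix $\x$. A \emph{table} $g$ specifies a probability vector $g_i(\cdot\mid y_{-i})$ for
each $i$ and $y_{-i}$. Tables form a compact convex set. For $y$ with $L(y)<\infty$,
the function
\[
F(g,y)=n\,\psi\Big(\frac1n\sum_i\big(1-g_i(y_i\mid y_{-i})\big)\Big)-L(y)
\]
is affine in $g$. By the minimax theorem,
\[
\min_g\max_yF(g,y)=\max_Y\big(n\psi(\bar b(Y))-\E L(Y)\big)\le C(\x),
\]
where $y$ and the random vector $Y$ range over labellings of finite loss. Let $g^\x$ be
the optimal table of least Euclidean norm. If no labelling has finite loss, let $g^\x$
be uniform. This choice is unique, so it commutes with permutations of the positions.

Given $n-1$ examples and a test input, the learner appends the test input to form $\x$
and outputs $g^\x_n(\cdot\mid y_{-n})$. This learner is symmetric, and its prediction
at $x_i$ from $S^{-i}$ is $g^\x_i(\cdot\mid y_{-i})$. The claim follows when
$L(y)<\infty$ and is trivial otherwise. \qed

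\subsection{Proof of Theorem \ref{thm:pac}}\label{app:pac}

We follow the forward and backward martingale argument of \cite{acsz}. Let $S_t$
consist of the first $t$ examples, and let $N=\lceil\gamma n\rceil$. All sums run over
$t=n-N+1,\dots,n$, so $t>(1-\gamma)n$. Define
\[
\h_t=\Alg_1(S_{t-1}),\qquad\hat\h=\frac1N\sum_t\h_t,\qquad a_t=1-\h_t(x_t)_{y_t},
\qquad\lambda=-\log(1-\gamma).
\]
For $a\in[0,1]$, convexity gives $e^{-\lambda a}\le1-\gamma a$ and
$e^{\lambda a}\le1+\frac\gamma{1-\gamma}a$. Since $\E[a_t\mid S_{t-1}]=R_p(\h_t)$, the
first inequality yields
\[
\E\exp\Big(\gamma\sum_tR_p(\h_t)-\lambda\sum_ta_t\Big)\le1 .
\]
Let $\mathcal G_t$ be generated by the unordered sample $S_t$ and the examples after
time $t$. These $\sigma$-fields grow as $t$ decreases. By symmetry of the learner,
$a_t$ is $\mathcal G_{t-1}$-measurable and $\E[a_t\mid\mathcal G_t]=\loo_{S_t}$. The
second inequality yields
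\[
\E\exp\Big(\lambda\sum_ta_t-\frac\gamma{1-\gamma}\sum_t\loo_{S_t}\Big)\le1 .
\]
By Cauchy--Schwarz, the geometric mean of the two exponentials has expectation at most
one. Markov's inequality then gives, with probability at least $1-\delta$,
\[
R_p(\hat\h)=\frac1N\sum_tR_p(\h_t)
\le\frac1{(1-\gamma)N}\sum_t\loo_{S_t}+\frac{2\log(1/\delta)}{\gamma N}.
\]
Deleting examples increases neither the total loss nor the capacity. So
Theorem~\ref{thm:main} gives $\loo_{S_t}\le(n\CE_S(\cH)+2K(\x))/(2t\log2)$. Now use
$t>(1-\gamma)n$ and $N\ge\gamma n$. For $\gamma=0.15$ we have
$(1-\gamma)^2\,2\log2>1$ and $2/\gamma^2<89$. \qed

\subsection{Proof of Theorem \ref{thm:indep}}\label{app:indep}

Let $Y$ satisfy $\E L(Y)<\infty$. Take $A$, $q_i$ and $d_i$ from
Lemma~\ref{lem:select}, and put $\varepsilon=\eta^2/(8j\log k)<1$. We reveal short lists
of candidates on a sparse subset of $A$. The sparsity ensures that the lists carry
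little information.

\paragraph{Construction.}
Generate sets $T_1,\dots,T_n$ in this order. Let $q_i'$ be the conditional law of $Y_i$
given $(A,T_{<i},Y_{>i})$, and let $d_i'=1-\max q_i'$. Toss an independent coin with
success probability $\varepsilon$. If it fails, or if $i\notin A$, put
$T_i=\emptyset$. Otherwise write $q_i'$ as the mixture in Lemma~\ref{lem:lists}, and
draw $T_i$ from the posterior law of the mixture component given $Y_i$. Let
$A'=\{i:T_i\ne\emptyset\}$.

For $i\in A'$, the label $Y_i$ is uniform on $T_i$ given $(A,T_{\le i},Y_{>i})$. The
later sets are functions of these variables and fresh randomness, so the same is true
given $(A,T,Y_{>i})$. Therefore, given $(A,T)$, the labelling $Y_{A'}$ is uniform on
$\prod_{i\in A'}T_i$. Discarding the indices with $|T_i|=1$ preserves the entropy and
does not increase the loss. Hence
\begin{equation}\label{eq:thin}
K_{4j}(\x)\ge\E\sum_{i\in A'}\log|T_i|-\E L_{A'}(Y)
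\ge\varepsilon\,\E\sum_{i\in A}\phi_j(d_i')-\frac\varepsilon2\,\E L(Y).
\end{equation}
The last step uses Lemma~\ref{lem:lists}, and the argument for \eqref{eq:cost} with
$\PP(i\in A'\mid Y)\le\varepsilon/2$.

\paragraph{Information carried by the lists.}
Given $A$, the set $A'$ is independent of $Y$. There are at most $k^{4j}$ nonempty
lists of size at most $4j$. By the chain rule,
\begin{align*}
\sum_i\E\,\KL(q_i'\|q_i)&=\sum_iI(Y_i;T_{<i}\mid A,Y_{>i})\le I(Y;T\mid A)\\
&=I(Y;T\mid A,A')\le4j\varepsilon\log k\;\E|A|=\frac{\eta^2}2\,\E|A| .
\end{align*}
Pinsker's inequality gives $d_i-d_i'\le\sqrt{\KL(q_i'\|q_i)/2}$. By Cauchy--Schwarz and
property (b),
\[
\E\sum_{i\in A}(d_i-d_i')\le\frac\eta2\,\E|A|\le\eta\,\E\sum_{i\in A}d_i .
\]
With (c), this gives $\E\sum_{i\in A}d_i'\ge(1-\eta)n\bar b/2$. As in
\eqref{eq:entropy}, it follows that
$\E\sum_{i\in A}\phi_j(d_i')\ge\frac n2\phi_j((1-\eta)\bar b)$. Substituting in
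\eqref{eq:thin},
\[
n\,\phi_j\big((1-\eta)\bar b(Y)\big)\le\E L(Y)+2K_{4j}(\x)/\varepsilon .
\]
Apply Lemma~\ref{lem:minimax} with $\psi(u)=\phi_j((1-\eta)u)$. The special case uses
$\frac32\log2>1$. \qed

\subsection{Proof of Theorem \ref{thm:char}}\label{app:char}

\paragraph{Sufficiency.}
Let $m=\lceil n/2\rceil$, and let $\eta\to0$ slowly enough that
$\kappa(m)/(\eta^2m)\to0$. Train the learners of Theorem~\ref{thm:indep} for
$j=1,\dots,k-1$ on the first $m-1$ examples, and add the uniform classifier. Among
these $k$ candidates, select the one with the smallest empirical error on the remaining
examples. By Hoeffding's inequality, its expected risk is at most
$R+O(\sqrt{\log(k)/n})$, where $R\le1-1/k$ is the smallest expected risk of a
candidate.

Choose $j\le k-1$ with $1-\frac1j\le(1-\eta)R\le1-\frac1{j+1}$. Since $K_{4j}\le K_k$
and $\E\,\CE_S(\cH)\le\CE_p(\cH)$, Theorem~\ref{thm:indep} gives
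\[
-\log\big(1-(1-\eta)R\big)\le\phi_j\big((1-\eta)R\big)
\le\CE_p(\cH)+\frac{16k\log k}{\eta^2}\cdot\frac{\kappa(m)}m .
\]
So $R\le1-e^{-\CE_p(\cH)}+o(1)$, uniformly in $p$.

\paragraph{Necessity.}
Suppose $\kappa(m)>cm$ for some $c>0$ and infinitely many $m$. For such an $m$, take an
independent noise with gain above $cm$, and group its indices by the size of their
lists. The best loss on a disjoint union is at least the sum of the best losses on the
parts. So some group $A$, with lists of a common size $t$, has gain above $cm/k$. In
particular $cm/(k\log k)\le|A|\le m$.

Draw $Y_A$ from this noise, and let $p$ be the law of $(x_i,Y_i)$ for a uniform index
$i\in A$. Then $\E\,\CE_p(\cH)\le\log t-c/k$, and Jensen's inequality gives
$\E e^{-\CE_p(\cH)}\ge e^{c/k}/t$. The test index is among the $n$ training indices
with probability at most $n/|A|$. Otherwise its label is uniform on $t$ values,
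independently of the training set. So every learner has expected accuracy at most
$1/t+n/|A|$. For some value of $Y_A$,
\[
\E R_p(\hat\h)-\big(1-e^{-\CE_p(\cH)}\big)\ge\frac{e^{c/k}-1}k-\frac n{|A|}.
\]
Letting $m\to\infty$ for each fixed $n$ shows that $\cH$ is not PACMAN learnable.

\paragraph{The shattering criterion.}
Let $k=2$. A $(u,v)$-shattered set of size $m$ has gain at least $\frac m2\log(4uv)$.
This proves one direction.

Conversely, suppose $\kappa(m)/m\not\to0$. Then for some $c\in(0,\log2)$ there are
input sequences of arbitrarily large length $m$ on which fair coins satisfy
$\E L(Y)\le m(\log2-c)$. Put $s=2\log2-c$. Give label $1$ a threshold $\tau_1$ uniform
on $[0,s]$, and give label $2$ the threshold $\tau_2=s-\tau_1$. A loss $\ell$ exceeds the
threshold of its label with probability at most $\ell/s$. So for some value of
$\tau_1$, the smallest fraction of exceedances attained in $\cH$ has expectation at
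most $(\log2-c)/s<1/2$.

Pass to a subsequence along which $\tau_1$ converges, and raise both limiting
thresholds by $c/4$. The same bound then holds for arbitrarily large $m$ with fixed
thresholds $\tau_1,\tau_2$. The numbers $u=e^{-\tau_1}$ and $v=e^{-\tau_2}$ satisfy
$uv=e^{c/2}/4>1/4$, and hence $u+v>1$. Each $\h$ therefore defines a partial
classifier, equal to $1$ where $\h(x)_1\ge u$, equal to $2$ where $\h(x)_2\ge v$, and
undefined elsewhere.

Suppose the $(u,v)$-shattered sets had size at most $d$, with $d\ge1$. By the
disambiguation theorem of \cite{ahhm}, on any $m$ points there would be a family of
$m^{O(d\log m)}$ total classifiers that contains an extension of each partial one. By
Hoeffding's inequality and a union bound, the best member of this family disagrees
with fair coins on an expected fraction $1/2-o(1)$ of the points. Every disagreement of
an extension is an exceedance, which contradicts the bound above. \qed

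\end{document}
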